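\documentclass[12pt,leqno]{article}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\Ill}{{\rm Ill}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}

\newenvironment{proof}
 {\begin{trivlist}\item[\hskip\labelsep{\bf Proof.}]}
 {\hfill$\square$\end{trivlist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{\LARGE\bf Simultaneous and prevalent variational principles for supinf problems with continuous data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider supinf problems with finite value, continuous objective function and a continuous compact-valued constraint mapping whose graph contains a dense completely metrizable subspace. A generic continuous bounded perturbation is known to make such a problem well-posed. We prove that, if the objective depends continuously on a parameter, one and the same generic perturbation does this for almost all parameters, with respect to any given finite Radon measure. For Lipschitz dependence on a parameter from a $\sigma$-compact metric space, the exceptional parameters have Hausdorff codimension at least one. We also ask when the ill-posed perturbations of one problem form a Haar null set. For bounded objectives and perturbations by functions of both variables we give a necessary and sufficient condition. For additively separable perturbations of real-valued unconstrained problems on compact metric spaces, metric entropy of order $o(1/r)$ is sufficient, while order $O(1/r)$ is not.
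\end{abstract}

\section{Introduction and preliminary results}

Consider nonempty completely regular (Hausdorff) spaces $X$ and $Y$, a function $f:X\times Y\to[-\infty,+\infty]$ and a set-valued mapping $K:X\tos Y$ with nonempty values. These data define the constrained supinf problem
$$
(P)\qquad \sup_{x\in X}\inf_{y\in Kx}f(x,y).
$$
Put $w(x):=\inf_{y\in Kx}f(x,y)$, and let $v:=\sup_X w$ be the {\it value} of (P). A {\it solution} is a point $(x_0,y_0)$ of the graph $\Gr(K):=\{(x,y):y\in Kx\}$ with $f(x_0,y_0)=w(x_0)=v$. One may think of a leader who chooses $x$ and of a follower who replies with the feasible $y$ that is worst for the leader.

Following Kenderov and Lucchetti \cite{KL}, we call a sequence $(x_n,y_n)\in\Gr(K)$ {\it optimizing} if $w(x_n)\to v$ and $f(x_n,y_n)\to v$. The problem is {\it well-posed} if every optimizing sequence converges to a solution, which is then unique. Otherwise it is {\it ill-posed}.

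A generic variational principle says that the perturbations of $f$ which produce a well-posed problem form a {\it residual} set, that is, a set containing a dense $G_\delta$-subset of the space of perturbations. For one-level optimization see, e.g., \cite{CKR,DGZ}. For supinf problems such a principle was proved in \cite{KL} for $f\equiv0$, and dense solvability for more general $f$ in \cite{KR,GKR1}. The generic principle for general continuous $f$ is due to Gaumont, Kamburova and Revalski \cite{GKR2}; it is recalled as Theorem \ref{known} below.

\smallskip

Our first purpose is to strengthen this theorem from one problem to a family of problems. Suppose that the data depend on a parameter, for instance a random scenario, and that the perturbation must be chosen before the parameter is known. Intersecting residual sets takes care of countably many parameters. We show that, for a continuous family, a generic perturbation takes care of almost all of them, with respect to any finite Radon measure given in advance (Theorem \ref{main}). If only the objective varies, nothing is required of $X$, $Y$ and $K$ beyond the assumptions of \cite{GKR2}. If the objective is Lipschitz in a parameter from a $\sigma$-compact metric space, the exceptional parameters have Hausdorff codimension at least one, and this is optimal (Theorem \ref{dimension}).

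The closest parametric results we know are those of Topalova and Zlateva \cite{TZ1,TZ2}. They concern one-level minimization on complete metric spaces and allow lower semicontinuous objectives. They give well-posedness along a convergent sequence of problems, or on a residual set of parameters, but no estimate of the measure or dimension of the exceptional set.

Our second purpose is to find when well-posedness is {\it prevalent}, that is, holds outside a Haar null set of perturbations \cite{Ch,HSY}. Prevalent uniqueness is known in one-level settings, where the value is a convex function of the perturbation (see, e.g., \cite{Mo}). Almost sure uniqueness for finite leader-follower games is studied in \cite{BWN}. For supinf problems the answer depends on the type of the perturbations. With perturbations by functions of both variables, prevalence fails already for the unconstrained problem on $X=Y=[0,1]$, and for bounded $f$ we describe exactly when it holds (Theorem \ref{joint}). With additively separable perturbations on compact metric spaces, it holds under an entropy condition (Theorem \ref{entropy}) whose order cannot be relaxed (Theorem \ref{sharp}).

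\smallskip

Recall that $K$ is {\it upper semicontinuous} (usc) if $\{x:Kx\subset V\}$ is open for each open $V\subset Y$, and {\it lower semicontinuous} (lsc) if $\{x:Kx\cap V\ne\emptyset\}$ is open for each such $V$. We work with the assumptions of \cite{GKR2}:
\begin{itemize}
\item[(H1)] the value $v$ is finite;
\item[(H2)] $f:X\times Y\to[-\infty,+\infty]$ is continuous;
\item[(H3)] $K$ is usc and lsc and has nonempty compact values.
\end{itemize}

By $C(Z)$ we denote the Banach space of continuous bounded real functions on $Z$ with the sup-norm. The letter $E$ stands for either of the spaces $C(X\times Y)$ and $C(X)\times C(Y)$. The second one has the norm $\|g\|+\|h\|$, and its element $(g,h)$ acts as the function $g(x)+h(y)$. Functions from $C(X)$ or $C(Y)$ are regarded as elements of $E$ in the obvious way. We put
$$
N:=\{p\in E:\mbox{ the problem (P) for } f+p \mbox{ is ill-posed}\}.
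$$

\begin{theo}[\cite{GKR2}, Theorems 3.3 and 3.4]\label{known}
If (H1)--(H3) hold and $\Gr(K)$ contains a dense completely metrizable subspace, then $E\setminus N$ is residual in $E$.
\end{theo}

We do not use this theorem; it is the case of a single parameter in Theorem \ref{main}. We do use the classical maximum theorem \cite{Be}, whose extended-valued form follows by composing with $\arctan$.

\begin{theo}[Berge]\label{berge}
Let $Z$ be a topological space, $F:Z\times Y\to[-\infty,+\infty]$ be continuous, and $K:Z\tos Y$ be usc and lsc with nonempty compact values. Then $z\mapsto\min_{y\in Kz}F(z,y)$ is continuous and $\Gr(K)$ is closed. If $Z$ is compact, so is $\Gr(K)$.
\end{theo}

Section 2 is devoted to the approximate solutions of families of problems. The simultaneous variational principles are derived in Section 3, and prevalence is treated in Section 4.

\section{Properties of approximate solutions for families of supinf problems}

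Let $T$ be a nonempty Hausdorff space. We say that $(f_t,K_t)_{t\in T}$ is a {\it continuous family} if
\begin{itemize}
\item $(t,x,y)\mapsto f_t(x,y)\in[-\infty,+\infty]$ is continuous;
\item $(t,x)\mapsto K_tx\subset Y$ is usc and lsc with nonempty compact values;
\item for each $t$ the problem with data $(f_t,K_t)$ has a finite value.
\end{itemize}
Throughout this section such a family is fixed, and one of the following completeness conditions is assumed:
\begin{itemize}
\item[(C1)] $K_t=K$ does not depend on $t$, and $\Gr(K)$ contains a dense completely metrizable subspace $M$;
\item[(C2)] $X$ contains a dense completely metrizable subspace $X_0$, and $Y$ is completely metrizable.
\end{itemize}
Under (C2) put $M:=X_0\times Y$. Fix a compatible complete metric $d$ on $M$; under (C2) take the maximum of complete metrics on the two factors. In both cases $M\cap\Gr(K_t)$ is closed in $M$ and dense in $\Gr(K_t)$. Under (C2) the density holds because $K_t$ is lsc. A set $A\subset X\times Y$ is called {\it $\delta$-small} if the $d$-diameter of $A\cap M$ is at most $\delta$.

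Sets of parameters are measured by an outer measure $\mu$ of one of two kinds:
\begin{itemize}
\item[(S1)] $\mu$ is the outer measure generated by a finite Radon measure on $T$;
\item[(S2)] $(T,d_T)$ is a compact metric space with ${\cal H}^{s+1}(T)=0$ for some $s\ge0$, $K_t$ does not depend on $t$, $f_t\le f_{t'}+L\,d_T(t,t')$ for a constant $L$ and all $t,t'$, and
$$
\mu(A):=\inf\Big\{\sum_j r_j^s: A\subset\bigcup_j B(t_j,r_j)\Big\}.
$$
\end{itemize}
Here ${\cal H}^s$ is the $s$-dimensional Hausdorff measure, and the infimum is over at most countable covers by open balls. Under (S2), $\mu(A)=0$ if and only if ${\cal H}^s(A)=0$. For $s=0$ this means $A=\emptyset$.

For $p\in E$ write
$$
F^p_t:=f_t+p,\qquad w^p_t(x):=\min_{y\in K_tx}F^p_t(x,y),\qquad v^p_t:=\sup_{x\in X}w^p_t(x).
$$
By Theorem \ref{berge}, $w^p_t(x)$ is jointly continuous in $(t,x)$. Hence $v^p_t$ is a real lower semicontinuous function of $t$. Under (S2), $v^p_t$ is Lipschitz in $t$, and so is $w^p_t(x)$ whenever it is finite. For $U\subset X$ and $\eta>0$ define the sets of approximate replies and of approximate solutions by
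\begin{align*}
R^p_t(U,\eta)&:=\{(x,y)\in\Gr(K_t): x\in U,\ F^p_t(x,y)<w^p_t(x)+\eta\},\\
\Omega^p_t(\eta)&:=R^p_t\big(\{x:w^p_t(x)>v^p_t-\eta\},\eta\big).
\end{align*}
Replacing $p$ by $q$ changes each of $F$, $w$, $v$ by at most $\|p-q\|$. Therefore
\begin{equation}\label{stable}
R^q_t(U,\eta/2)\subset R^p_t(U,\eta),\quad \Omega^q_t(\eta/2)\subset\Omega^p_t(\eta)\quad\mbox{if }\|p-q\|\le\eta/4 .
\end{equation}

As in the one-level scheme of \cite{CKR,DGZ}, well-posedness will come from making the sets of approximate solutions small.

\begin{lemma}\label{criterion}
Let $t\in T$ and $p\in E$. If for each $\delta>0$ some set $\Omega^p_t(\eta)$ is $\delta$-small, then the problem with data $(f_t+p,K_t)$ is well-posed.
\end{lemma}

\begin{proof}
We omit $t$ and $p$. Each $\Omega(\eta)$ is nonempty and relatively open in $\Gr(K)$, so $M\cap\Omega(\eta)$ is dense in it. Points $z_n\in M\cap\Omega(1/n)$ form a $d$-Cauchy sequence. Its limit $z$ lies in $M\cap\Gr(K)$ and is a solution, because $F$ and $w$ are continuous.

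Let $W$ be a closed neighbourhood of $z$ in $X\times Y$. The point $z$ belongs to the closure of every $M\cap\Omega(\eta)$, and the diameters of these sets tend to $0$. Hence $M\cap\Omega(\eta)\subset W$ for some $\eta$, and by density $\Omega(\eta)\subset W$. Every optimizing sequence eventually lies in $\Omega(\eta)$. Since $X\times Y$ is regular, every such sequence converges to $z$.
\end{proof}

The next lemma removes ties between finitely many alternatives. Under (S2) its proof is the usual argument for Eilenberg's inequality \cite[2.10.25]{Fe}.

\begin{lemma}\label{ties}
Let $S\subset T$ be compact and let $a_1,\dots,a_m:S\to\R$ be Borel functions, assumed Lipschitz under (S2). For any $\eps,\kappa>0$ there are $c_1,\dots,c_m\in[0,\eps]$ such that the set
$$
Z_\eta:=\{t\in S:|a_k(t)+c_k-a_l(t)-c_l|\le\eta\mbox{ for some }k\ne l\}
$$
satisfies $\mu(Z_\eta)<\kappa$ for all sufficiently small $\eta>0$.
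\end{lemma}

\begin{proof}
Let $a=a_k-a_l$. We claim that $\mu(a^{-1}(c))=0$ for Lebesgue almost every $c$. Under (S1) only countably many of these disjoint Borel sets can have positive measure. Under (S2), given $\gamma>0$, cover $S$ by balls $B_j$ with radii $r_j$ such that $\sum r_j^{s+1}<\gamma$. If $L'$ is a Lipschitz constant of $a$, then $a(S\cap B_j)$ lies in an interval $I_j$ of length $2L'r_j$. Thus $\mu(a^{-1}(c))\le\sum_j r_j^s{\bf 1}_{I_j}(c)$, and the right-hand side has integral at most $2L'\gamma$. Letting $\gamma\to0$ proves the claim.

By Fubini's theorem we can now choose $c_1,\dots,c_m$ with $\mu(Z_0)=0$. The sets $Z_\eta$ decrease to $Z_0$ as $\eta\downarrow0$. Under (S1) they are Borel, so $\mu(Z_\eta)\to0$. Under (S2) they are compact, so any open cover of $Z_0$ covers $Z_\eta$ for small $\eta$, and again $\mu(Z_\eta)\to0$.
\end{proof}

We first deal with the follower. It is important below that the set $U'$ does not depend on the parameter.

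\begin{prop}\label{follower}
Let $S\subset T$ be nonempty and compact, $U\subset X$ be nonempty and open, and suppose that $w^0_t(x)$ is finite on $S\times U$. Let $\delta,\kappa>0$. Denote by ${\cal O}$ the set of all $p\in E$ for which there are a nonempty open $U'\subset U$ and $\eta>0$ with
$$
\mu\{t\in S: R^p_t(U',\eta)\mbox{ is not $\delta$-small}\}<\kappa .
$$
Then ${\cal O}$ is open and dense in $E$.
\end{prop}

\begin{proof}
Openness follows from (\ref{stable}). To prove density, fix $p\in E$ and $\eps>0$.

\smallskip
{\it Step 1.} We construct a nonempty open $U_1\subset U$ and continuous functions $\phi_1,\dots,\phi_m:Y\to[0,1]$ such that
\begin{itemize}
\item[(a)] each set $U_1\times\{\phi_l>0\}$ is $\delta$-small;
\item[(b)] for each $(t,x)\in S\times U_1$ there are $l$ and $y\in K_tx$ with $\phi_l(y)=1$ and $F^p_t(x,y)<w^p_t(x)+\eps$.
\end{itemize}

Fix $x_0\in U$. For $t_0\in S$ take $y_0\in K_{t_0}x_0$ with $F^p_{t_0}(x_0,y_0)=w^p_{t_0}(x_0)$. This number is finite, so $F^p_t(x,y)<w^p_t(x)+\eps$ near $(t_0,x_0,y_0)$. Also, $K_tx$ meets any given neighbourhood of $y_0$ when $(t,x)$ is near $(t_0,x_0)$. By compactness of $S$ we obtain open sets $T_1,\dots,T_m$ covering $S$, an open set $U_0$ with $x_0\in U_0\subset U$, and open sets $W_1,\dots,W_m\subset Y$ such that, for $(t,x)\in T_l\times U_0$,
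\begin{equation}\label{near}
K_tx\cap W_l\ne\emptyset\quad\mbox{and}\quad F^p_t(x,y)<w^p_t(x)+\eps\ \mbox{ for all }y\in W_l .
\end{equation}

Under (C2) we may take each $W_l$ of diameter at most $\delta/2$. Let $\phi_l$ equal $1$ on $W_l$ and vanish at distance $\ge\delta/4$ from $W_l$. Let $U_1\subset U_0$ be a nonempty open set whose trace on $X_0$ has diameter at most $\delta$. Then (a) and (b) hold.

Under (C1) put $G_0:=U_0$ and proceed for $l=1,\dots,m$ as follows. Given a nonempty open $G_{l-1}\subset U_0$, the rectangle $G_{l-1}\times W_l$ meets $\Gr(K)$ by (\ref{near}), so it contains a point $(x,y)\in M$. Choose a $\delta$-small open rectangle $G\times V\subset G_{l-1}\times W_l$ around this point. Let $\phi_l$ vanish outside $V$ and equal $1$ on an open neighbourhood $V'$ of $y$. The set $G_l:=\{x'\in G:Kx'\cap V'\neq\emptyset\}$ is open and contains $x$. At the end $U_1:=G_m$ satisfies (a) and, by (\ref{near}), also (b).

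\smallskip
{\it Step 2.} The functions $a_l(t,x):=w_t^{p-3\eps\phi_l}(x)$ are real and continuous on $S\times U_1$. Fix $x_1\in U_1$ and apply Lemma \ref{ties} to the functions $-a_l(\cdot,x_1)$. We get $c_l\in[0,\eps]$, $\eta\in(0,\eps)$ and a set $Z$ with $\mu(Z)<\kappa$ such that, for $t\in S\setminus Z$, the numbers $a_l(t,x_1)-c_l$ are more than $3\eta$ apart. Since $S$ is compact, $x_1$ has an open neighbourhood $U'\subset U_1$ such that $|a_l(t,x)-a_l(t,x_1)|<\eta$ on $S\times U'$ for all $l$. Put
$$
h:=-\max_l(3\eps\phi_l+c_l)\in C(Y),\qquad q:=p+h .
$$
Then $\|q-p\|\le4\eps$. Interchanging two minima and using (b), we obtain on $S\times U_1$
\begin{equation}\label{drop}
w^q_t(x)=\min_l\,(a_l(t,x)-c_l)<w^p_t(x)-2\eps .
\end{equation}

Let $t\in S\setminus Z$ and let $l$ minimize $a_l(t,x_1)-c_l$. Take $(x,y)\in R^q_t(U',\eta)$, and let $k$ attain the maximum in the definition of $h(y)$. Then
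$$
a_k(t,x)-c_k\le F^q_t(x,y)<w^q_t(x)+\eta\le a_l(t,x)-c_l+\eta .
$$
Hence $a_k(t,x_1)-c_k<a_l(t,x_1)-c_l+3\eta$, which forces $k=l$. If we had $\phi_l(y)=0$, then (\ref{drop}) would give $F^q_t(x,y)\ge w^p_t(x)-\eps>w^q_t(x)+\eps$, contrary to $\eta<\eps$. Thus $R^q_t(U',\eta)\subset U_1\times\{\phi_l>0\}$, and this set is $\delta$-small by (a). So $q\in{\cal O}$.
\end{proof}

Next, a perturbation depending only on $x$ moves the leader into one of finitely many sets on which the replies of the follower are under control.

\begin{prop}\label{leader}
For $\delta,\kappa>0$ let ${\cal G}(\delta,\kappa)$ be the set of all $p\in E$ for which there is $\eta>0$ with
$$
\mu\{t\in T:\Omega^p_t(\eta)\mbox{ is not $\delta$-small}\}<\kappa .
$$
Then ${\cal G}(\delta,\kappa)$ is open and dense in $E$.
\end{prop}

\begin{proof}
Openness again follows from (\ref{stable}). Fix $p\in E$ and $\eps>0$. There is a nonempty compact $T_0\subset T$ with $\mu(T\setminus T_0)<\kappa/3$ on which $t\mapsto v^p_t$ is continuous. Under (S1) this is Lusin's theorem, and under (S2) we take $T_0=T$. The function
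$$
e(t,x):=\min\{v^p_t-w^p_t(x),\,7\eps\}
$$
is real and continuous on $T_0\times X$. Choose $x_1,\dots,x_m$ such that the sets $\{t\in T_0:e(t,x_i)<\eps/2\}$ are nonempty and cover $T_0$. Then choose open sets $U_i\ni x_i$ with $|e(t,x)-e(t,x_i)|<\eps/2$ on $T_0\times U_i$. Put $S_i:=\{t\in T_0:e(t,x_i)\le6\eps\}$. On $S_i\times U_i$ we have $e<7\eps$, so $w^0_t(x)$ is finite there. Moreover,
\begin{itemize}
\item[(a)] for each $t\in T_0$ there is $i$ such that $w^p_t>v^p_t-\eps$ on $U_i$;
\item[(b)] if $t\in T_0$, $x\in U_i$ and $w^p_t(x)>v^p_t-5\eps$, then $t\in S_i$.
\end{itemize}

Apply Proposition \ref{follower} to each pair $(S_i,U_i)$ and intersect the resulting open dense sets. We find $q$ with $\|q-p\|<\eps$, nonempty open sets $U_i'\subset U_i$, a number $\eta_0>0$ and sets $Z_i$ with $\mu(Z_i)<\kappa/(3m)$ such that
\begin{equation}\label{control}
R^q_t(U_i',\eta_0)\mbox{ is $\delta$-small for all }t\in S_i\setminus Z_i .
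\end{equation}
Let $\psi_i:X\to[0,1]$ be continuous, vanish outside $U_i'$ and take the value $1$ somewhere. Apply Lemma \ref{ties} on $T_0$ to the functions $b_i(t):=v_t^{q+5\eps\psi_i}$. We get $c_i\in[0,\eps]$, a positive $\eta<\min\{\eta_0,\eps\}$ and a set $Z$ with $\mu(Z)<\kappa/3$ such that, for $t\in T_0\setminus Z$, the numbers $b_i(t)+c_i$ are more than $\eta$ apart. Put
$$
g:=\max_i(5\eps\psi_i+c_i)\in C(X),\qquad q':=q+g .
$$
Then $\|q'-p\|<7\eps$ and $w^{q'}_t=w^q_t+g$. By (a), for $t\in T_0$,
\begin{equation}\label{rise}
v^{q'}_t=\max_i\,(b_i(t)+c_i)>v^p_t+3\eps>v^q_t+2\eps .
\end{equation}

Fix $t\in T_0$ outside $Z\cup Z_1\cup\dots\cup Z_m$, and let $i$ maximize $b_i(t)+c_i$. Consider any $x$ with $w^{q'}_t(x)>v^{q'}_t-\eta$; such points exist. If $k$ attains the maximum in the definition of $g(x)$, then
$$
b_k(t)+c_k\ge w^{q'}_t(x)>b_i(t)+c_i-\eta ,
$$
so $k=i$. We have $\psi_i(x)>0$, since otherwise $w^{q'}_t(x)\le v^q_t+\eps<v^{q'}_t-\eps$ by (\ref{rise}). Thus $x\in U_i'$. Also by (\ref{rise}),
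$$
w^p_t(x)>v^{q'}_t-\eta-7\eps>v^p_t-5\eps ,
$$
so $t\in S_i$ by (b). As $g$ does not depend on $y$, we conclude that
$$
\Omega^{q'}_t(\eta)\subset R^{q'}_t(U_i',\eta)=R^q_t(U_i',\eta).
$$
The last set is $\delta$-small by (\ref{control}). The excluded parameters form a set of outer measure less than $\kappa$, hence $q'\in{\cal G}(\delta,\kappa)$.
\end{proof}

\section{Generic variational principles for families of supinf problems}

For a family $(f_t,K_t)_{t\in T}$ and $p\in E$ put
$$
\Ill(p):=\{t\in T:\mbox{ the problem with data }(f_t+p,K_t)\mbox{ is ill-posed}\}.
$$
In the next two theorems $X$ and $Y$ are completely regular, and $E$ is either $C(X)\times C(Y)$ or $C(X\times Y)$. The Hausdorff dimension is denoted by $\dim$.

\begin{theo}\label{main}
Let $(f_t,K_t)_{t\in T}$ be a continuous family which satisfies (C1) or (C2), and let $\mu$ be a finite Radon measure on $T$. Then there is a dense $G_\delta$-subset of $E$ for each element $p$ of which the problem
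$$
\sup_{x\in X}\inf_{y\in K_tx}\{f_t(x,y)+p(x,y)\}
$$
is well-posed for $\mu$-almost every $t\in T$.
\end{theo}

\begin{theo}\label{dimension}
Let $(T,d_T)$ be a $\sigma$-compact metric space. Suppose that $(f_t,K)$ satisfies (H1)--(H3) for each $t\in T$, that $f_t\le f_{t'}+L\,d_T(t,t')$ for a constant $L$ and all $t,t'$, and that $\Gr(K)$ contains a dense completely metrizable subspace. Then:
\begin{enumerate}
\item[{\rm (a)}] if $s\ge0$ and ${\cal H}^{s+1}(T)=0$, then ${\cal H}^s(\Ill(p))=0$ for a residual set of $p\in E$; in particular, if ${\cal H}^1(T)=0$, then $\Ill(p)=\emptyset$ for a residual set of $p$;
\item[{\rm (b)}] $\dim\Ill(p)\le\max\{\dim T-1,0\}$ for a residual set of $p\in E$.
\end{enumerate}
\end{theo}

\begin{proof}
In the setting of Section 2, the set ${\cal G}:=\bigcap_n{\cal G}(1/n,1/n)$ is a dense $G_\delta$-subset of $E$, by Proposition \ref{leader} and Baire's theorem. Fix $p\in{\cal G}$, and let $B_k$ be the set of $t$ for which no $\Omega^p_t(\eta)$ is $(1/k)$-small. Then $\mu(B_k)<1/n$ for every $n\ge k$, so $\mu(B_k)=0$. By Lemma \ref{criterion}, $\Ill(p)\subset\bigcup_kB_k$. Hence $\mu(\Ill(p))=0$.

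Under (S1) this is Theorem \ref{main}. In Theorem \ref{dimension} the Lipschitz condition makes the family continuous. Write $T$ as a countable union of compact sets, use (S2) on each of them and intersect the residual sets. This gives (a). Assertion (b) follows by applying (a) to all rational $s>\max\{\dim T-1,0\}$.
\end{proof}

\begin{rem}{\rm
When $T$ is a singleton, Theorem \ref{main} under (C1) is Theorem \ref{known}. Theorem \ref{main} also covers the Lebesgue measure on $\R^n$, which has the same null sets as a finite measure. Exceptional parameters cannot be avoided, and the bound on their dimension is attained. Indeed, let $X=\{0,1\}$, let $Y$ be a singleton, $T=\R^n$ and $f_t(x,y)=t_1x$. Then $\Ill(p)$ is a hyperplane for every $p$.
}\end{rem}

The two theorems also strengthen the conclusion of Theorem \ref{known} for a single problem, with no additional assumptions.

\begin{cor}\label{noise}
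Let (H1)--(H3) hold and let $\Gr(K)$ contain a dense completely metrizable subspace.
\begin{enumerate}
\item[{\rm (a)}] For every Radon probability measure $\nu$ on $E$, the set $N-p$ is $\nu$-null for a residual set of $p\in E$.
\item[{\rm (b)}] For every $\sigma$-compact $C\subset E$ we have $\dim(N\cap(p+C))\le\max\{\dim C-1,0\}$ for a residual set of $p\in E$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply the theorems to $f_t:=f+t$, with $T=E$ and $T=C$ respectively.
\end{proof}

Thus a generically perturbed problem remains almost surely well-posed when a random error with a prescribed Radon law is added to it. This is not a formal consequence of residuality: the real line contains sets of the first category with full Lebesgue measure.

\section{Prevalent variational principles for supinf problems}

A subset of a Banach space is {\it Haar null} if it lies in a Borel set $B$ for which there is a Borel probability measure $\nu$, concentrated on a compact set, with $\nu(B-p)=0$ for all $p$; see \cite{Ch,HSY}. Corollary \ref{noise}(a) concerns every measure and most translates of $N$. We now ask for one measure which serves all translates.

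In this section (H1)--(H3) hold and $f$ is bounded. We write $F^p$ and $w^p$ without the parameter, so that $p\mapsto w^p$ is a $1$-Lipschitz mapping into $C(X)$. A problem with two solutions is ill-posed. For compact $X$ there is no other obstacle, because $\Gr(K)$ is then compact and every cluster point of an optimizing sequence is a solution.

We need two auxiliary lemmas. The first collects standard facts; for (a) compare \cite{Ch,HSY,Ma}.

\begin{lemma}\label{standard}
{\rm (a)} Let $B_1,B_2,\dots$ be closed subsets of a Banach space. Suppose that for each $i$ and each $\kappa>0$ there is a probability measure $\nu$, concentrated on a compact set of vectors of norm at most $\kappa$, with $\nu(B_i-p)\le\kappa$ for all $p$. Then $\bigcup_iB_i$ is Haar null.

{\rm (b)} Let $Z$ be compact and $\varphi,\psi\in C(Z)$. For all but countably many $\tau\in\R$, the function $\psi$ is constant on the set of maximizers of $\varphi+\tau\psi$. The same is true for minimizers.
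\end{lemma}

\begin{proof}
(a) Let the sequence $i(n)$ take every value infinitely often. Let $\xi_n$ be independent random vectors whose laws correspond to $i(n)$ and $\kappa=2^{-n}$. Their sum $\xi$ takes values in a compact set. Conditioning on all summands but the $n$-th gives $\Pb(p+\xi\in B_{i(n)})\le2^{-n}$. Hence $\Pb(p+\xi\in B_i)=0$ for all $i$ and $p$.

(b) The value of $\psi$ at a maximizer is a subgradient at $\tau$ of the convex function $\tau\mapsto\max(\varphi+\tau\psi)$, which is differentiable outside a countable set.
\end{proof}

\begin{lemma}\label{localize}
Let $Z$ be completely regular and ${\cal F}\subset C(Z)$ be nonempty and compact.
\begin{enumerate}
\item[{\rm (a)}] For every nonempty compact $P\subset Z$ there is $q\in C(Z)$, vanishing on $P$, such that $\sup_Z(\varphi-q)=\max_P\varphi$ for all $\varphi\in{\cal F}$.
\item[{\rm (b)}] If $Z$ is not a compact metrizable space, then there are $q\in C(Z)$ and a non-convergent sequence in $Z$ which is maximizing for all the functions $\varphi-q$, $\varphi\in{\cal F}$.
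\end{enumerate}
\end{lemma}

\begin{proof}
The family ${\cal F}$ is bounded and equicontinuous. For (a) take $q(z):=\max_{\varphi\in{\cal F}}(\varphi(z)-\max_P\varphi)^+$.

For (b) define the continuous mapping $e:Z\to C({\cal F})$ by $e(z)(\varphi):=\varphi(z)$. The closure $D$ of $e(Z)$ is compact by the Arzel\`a--Ascoli theorem. Suppose that every sequence $(z_n)$ for which $(e(z_n))$ converges is itself convergent. Then $e$ is injective (consider alternating sequences), $e(Z)=D$, and $e^{-1}$ is sequentially continuous on the metric space $D$. So $Z$ is homeomorphic to $D$, a contradiction. Hence there is a non-convergent sequence $(z_n)$ with $e(z_n)\to a\in D$. Put $q(z):=\|e(z)-a\|$. Then $\varphi-q\le a(\varphi)$ on $Z$, and $(\varphi-q)(z_n)\to a(\varphi)$.
\end{proof}

For perturbations by functions of both variables the answer is complete.

\begin{theo}\label{joint}
Let $X$ and $Y$ be completely regular, let (H1)--(H3) hold and let $f$ be bounded. Then $N$ is Haar null in $C(X\times Y)$ if and only if the following three conditions hold:
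\begin{enumerate}
\item[{\rm (i)}] $X$ is compact and metrizable;
\item[{\rm (ii)}] each set $Kx$ is metrizable;
\item[{\rm (iii)}] $Kx$ is a singleton for all but countably many $x\in X$.
\end{enumerate}
Conditions (i) and (ii) are also necessary for $N$ to be Haar null in $C(X)\times C(Y)$.
\end{theo}

\begin{proof}
Let $X_2$ be the set of $x$ for which $Kx$ is not a singleton. We use the fact that a continuous function on a compact subset of a completely regular space has a continuous bounded extension.

Assume (i)--(iii). Choose countably many $\psi\in C(X)$ separating the points of $X$ and, for each $x\in X_2$, countably many $\phi\in C(Y)$ separating the points of $Kx$. Then $N$ is covered by the countably many sets
\begin{equation}\label{leaderties}
\{p: w^p\mbox{ has maximizers }x,x'\mbox{ with }\psi(x)-\psi(x')\ge\delta\}
\end{equation}
and
$$
\{p: F^p(x,\cdot)\mbox{ has minimizers }y,y'\mbox{ on }Kx\mbox{ with }\phi(y)-\phi(y')\ge\delta\},
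$$
where $\delta>0$ is rational. These sets are closed by compactness. By Lemma \ref{standard}(b), each of them meets every line with direction $\psi$, respectively $\phi$, in an at most countable set. So Lemma \ref{standard}(a) applies with uniform distributions on short segments.

\smallskip
Conversely, let $\nu$ be a probability measure concentrated on a compact set $C\subset E$. When one of the conditions fails, we find $p$ such that $N-p$ contains a compact set of positive $\nu$-measure.

If (i) fails, apply Lemma \ref{localize}(b) to $\{w^u:u\in C\}$. For each $u\in C$, the resulting sequence, completed by optimal replies, is a non-convergent optimizing sequence for $f+u-q$. Thus $C-q\subset N$.

If $Kx_0$ is not metrizable, apply Lemma \ref{localize}(b) to the functions $-F^u(x_0,\cdot)$ on $Kx_0$. After an extension we get $h\in C(Y)$ and a non-convergent sequence which is minimizing on $Kx_0$ for all the functions $F^{u+h}(x_0,\cdot)$, $u\in C$. By Lemma \ref{localize}(a) there is $q\in C(X)$ such that $x_0$ maximizes all the functions $w^{u+h}-q$. Thus $C+h-q\subset N$. These two arguments work in both spaces $E$.

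\smallskip
Finally, let $E=C(X\times Y)$, let (i) hold and let $X_2$ be uncountable. We use a perturbation of Cantor type chosen after the measure, in the spirit of \cite[Section 5]{BDE}. Take $x_0\in X_2$ all of whose neighbourhoods are uncountable, and two points $y_\pm\in Kx_0$ with disjoint open neighbourhoods $V_\pm$. Fix $\beta>2\sup_{u\in C}\|F^u\|$. Let $h_\pm:Y\to[0,\beta]$ be continuous, vanish near $y_\pm$ and equal $\beta$ outside $V_\pm$. Since $K$ is lsc, there is an open $U\ni x_0$ such that $Kx$ meets both sets $\{h_\pm=0\}$ for $x\in U$. Hence, for $x\in U$ and $u\in C$, the minimizers of $F^u(x,\cdot)+h_\pm$ on $Kx$ lie in $V_\pm$.

The functions $a^u_\pm:=w^{u+h_\pm}$, $u\in C$, are equicontinuous, and $U$ contains a nonempty perfect compact set. The usual dyadic construction inside this set gives a homeomorphic copy $P=\{x(\lambda):\lambda\in\{0,1\}^\N\}$ of the Cantor set such that
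$$
|a^u_\pm(x(\lambda))-a^u_\pm(x(\lambda'))|\le 3^{-k}/4\qquad(u\in C)
$$
whenever $\lambda$ and $\lambda'$ first differ at the place $k$. Put
$$
\omega(x(\lambda)):=\sum_{k\ge1}\lambda_k(2^{-k}+2\cdot3^{-k})
$$
and extend $\omega$ continuously to $X$. For $\lambda,\lambda'$ as above, the values of $\omega$ differ by at least $3^{-k}$. Both $\sum\lambda_k2^{-k}$ and $\sum\lambda_k3^{-k}$ are nondecreasing in the lexicographic order. So $\omega(x(\lambda))\mapsto\sum\lambda_k2^{-k}$ is a $1$-Lipschitz mapping onto $[0,1]$, and $\omega(P)$ has Lebesgue measure at least $1$.

For $\tau\in\R$ define
$$
p_\tau(x,y):=\min\{h_+(y)+\omega(x)-\tau,\ h_-(y)-\omega(x)+\tau\}.
$$
With $m_u:=(a^u_++a^u_-)/2$ and $\theta_u:=\omega+(a^u_+-a^u_-)/2$ we have
$$
w^{u+p_\tau}=\min\{a^u_++\omega-\tau,\ a^u_--\omega+\tau\}=m_u-|\theta_u-\tau| .
$$
For $x,x'\in P$ and $u\in C$ the construction gives
\begin{equation}\label{steep}
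|\theta_u(x)-\theta_u(x')|\ge\tfrac34|\omega(x)-\omega(x')|\ge|m_u(x)-m_u(x')| .
\end{equation}
The set $Q:=\{(u,\theta_u(x)):u\in C,\ x\in P\}$ is compact. Let $q$ be given by Lemma \ref{localize}(a) for $P$ and the family $\{w^{u+p_\tau}:(u,\tau)\in Q\}$. If $\tau=\theta_u(x)$ with $x\in P$, then $x$ maximizes $w^{u+p_\tau}-q$, by (\ref{steep}). At this $x$ the two terms of the minimum are equal, so the follower has optimal replies in both $V_+$ and $V_-$. Hence $u+p_\tau-q\in N$ for all $(u,\tau)\in Q$. By (\ref{steep}), each set $\theta_u(P)$ has Lebesgue measure at least $3/4$. Fubini's theorem gives $\tau$ with $\nu\{u:(u,\tau)\in Q\}>0$, as required.
\end{proof}

Additively separable perturbations behave better. For a continuous pseudometric $\rho$ on a compact space $X$, let $n_\rho(r)$ be the least number of closed $\rho$-balls of radius $r$ which cover $X$. The function $\log n_\rho(r)$ is the {\it metric entropy}. In the next proof, the use of exponential shifts to stabilize a maximizer is borrowed from the ``follow the perturbed leader'' method \cite{KV}.

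\begin{theo}\label{entropy}
Let $X$ and $Y$ be compact metric spaces, let $f:X\times Y\to\R$ be continuous and let $K$ satisfy (H3). Let $H\subset C(Y)$ be a Banach space which separates the points of $Y$ and whose norm dominates the sup-norm. Suppose that $\rho$ is a continuous pseudometric on $X$ such that
\begin{enumerate}
\item[{\rm (a)}] for $h$ in any bounded subset of $H$, the functions $w^h$ have a common Lipschitz constant with respect to $\rho$;
\item[{\rm (b)}] $\liminf_{r\downarrow0}\,r\log n_\rho(r)=0$.
\end{enumerate}
Then the couples $(g,h)$ for which the problem (P) for $f+g+h$ is ill-posed form a Haar null subset of $C(X)\times H$.
\end{theo}

\begin{proof}
The complement of the diagonal in $Y\times Y$ is Lindel\"of, so countably many $\phi\in H$ with $\|\phi\|_H\le1$ separate the points of $Y$. For such a $\phi$ and rational $\delta,\beta>0$, let $B$ be the set of couples $(g,h)$ with $\|h\|_H\le\beta$ for which the perturbed problem has solutions $(x,y)$ and $(x,y')$ with $\phi(y)-\phi(y')\ge\delta$. It is closed by compactness. These sets, together with the sets (\ref{leaderties}), cover the ill-posed couples. The sets (\ref{leaderties}) are handled as before. It remains to check the hypothesis of Lemma \ref{standard}(a) for $B$.

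Let $L>0$ be a constant from (a) for $\|h\|_H\le\beta+1$. Fix $\kappa>0$. For a small $r>0$ put
$$
n:=n_\rho(r),\qquad a:=\kappa/\log(2n),\qquad b:=\sqrt{ra},\qquad s:=16Lr/\delta .
$$
We assume $r$ so small that $b\le\kappa$ and $s\le1$. Let $x_1,\dots,x_n$ be the centres of closed $r$-balls covering $X$, and put $\chi_i(x):=\min\{1,(\rho(x,x_i)/r-1)^+\}$. Take independent random variables $Z_1,\dots,Z_n,\tau$, where each $Z_i$ is exponential with mean $a$ and $\tau$ is uniform on $[0,b]$. Define
$$
\xi(x):=\max_i\,(Z_i-2\kappa\chi_i(x)).
$$
The event $A:=\{\max_iZ_i\le\kappa\}$ has probability at least $1-ne^{-\kappa/a}=1/2$, and on it $0\le\xi\le\kappa$. Let $\nu$ be the law of $(\xi,\tau\phi)$ conditioned on $A$. It is concentrated on a compact set of vectors of norm at most $2\kappa$.

Fix $(g,h)\in C(X)\times H$. Put $W:=g+w^h$ and $m_i:=\max_X(W-2\kappa\chi_i)$. Let $D$ be the event that for some $i$
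$$
m_i+Z_i>m_k+Z_k+2b\quad\mbox{for all }k\ne i .
$$
For every real $c$ we have $\Pb(Z_i>c+2b)\ge e^{-2b/a}\Pb(Z_i>c)$. Condition on the $Z_k$ with $k\ne i$ and then sum over $i$. Since ties have probability zero, this gives $\Pb(D)\ge e^{-2b/a}\ge1-2b/a$.

Fix values of $Z_1,\dots,Z_n$ for which $A$ and $D$ occur, and let $i$ be the index from $D$. Let $\tau\in[0,b]$ and let $x$ maximize $g+\xi+w^{h+\tau\phi}$. Since $\|w^{h+\tau\phi}-w^h\|\le b$, an index $k$ attaining the maximum in $\xi(x)$ satisfies
$$
m_k+Z_k\ge W(x)+\xi(x)\ge\max_X(W+\xi)-2b=m_i+Z_i-2b .
$$
Hence $k=i$. Now $\xi(x)\ge0$ implies $\chi_i(x)<1$, so
\begin{equation}\label{cell}
\rho(x,x_i)<2r .
\end{equation}

For $z\in X$ the function $\Phi_z(\tau):=w^{h+\tau\phi}(z)$ is concave and $1$-Lipschitz on $\R$. Its second difference
$$
\Delta_z(\tau):=2\Phi_z(\tau)-\Phi_z(\tau+s)-\Phi_z(\tau-s)
$$
is the convolution of $(s-|\cdot|)^+$ with the positive measure $-\Phi_z''$, whose mass is at most $2$. Thus $\Delta_z\ge0$ and $\int_\R\Delta_z\le2s^2$.

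Suppose that $\tau\in[0,b]$ and $(g+\xi,h+\tau\phi)\in B$, with solutions $(x,y)$ and $(x,y')$. Then
$$
\Phi_x(\tau+s)\le\Phi_x(\tau)+s\phi(y'),\qquad \Phi_x(\tau-s)\le\Phi_x(\tau)-s\phi(y),
$$
so $\Delta_x(\tau)\ge\delta s$. The functions $h+\tau\phi$ and $h+(\tau\pm s)\phi$ have norms at most $\beta+1$ in $H$. Therefore (\ref{cell}) gives $\Delta_{x_i}(\tau)\ge\delta s-8Lr=\delta s/2$. The point $x_i$ does not depend on $\tau$, so the set of such $\tau$ has Lebesgue measure at most $4s/\delta=64Lr/\delta^2$. Consequently,
$$
\nu(B-(g,h))\le2\Big(\frac{2b}a+\frac{64Lr}{\delta^2b}\Big)
=\Big(4+\frac{128L}{\delta^2}\Big)\sqrt{\frac{r\log(2n_\rho(r))}{\kappa}} .
$$
This bound does not depend on $(g,h)$, and by (b) it is arbitrarily small for suitable $r$. Since $\kappa$ was arbitrary, the proof is complete.
\end{proof}

Two special cases are worth stating. Put $\rho_f(x,x'):=\max_{y\in Y}|f(x,y)-f(x',y)|$.

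\begin{cor}\label{cases}
Let $X$ and $Y$ be compact metric spaces and $f:X\times Y\to\R$ be continuous.
\begin{enumerate}
\item[{\rm (a)}] If $Kx=Y$ for all $x$ and $\liminf_{r\downarrow0}r\log n_{\rho_f}(r)=0$, then $N$ is Haar null in $C(X)\times C(Y)$. The entropy condition holds, in particular, if $X\subset\R^m$ and $f$ is H\"older in $x$, uniformly in $y$.
\item[{\rm (b)}] Let $X\subset\R^m$, let $f$ be H\"older, and let $K$ have nonempty compact values and be H\"older in the Hausdorff distance. Then the ill-posed couples form a Haar null subset of $C(X)\times{\rm Lip}(Y)$, where ${\rm Lip}(Y)$ is the Banach space of Lipschitz functions on $Y$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a) every $w^h$ is $1$-Lipschitz for $\rho_f$. In (b) we have $|w^h(x)-w^h(x')|\le c(1+\|h\|_{\rm Lip})|x-x'|^\alpha$ for some $c>0$ and $\alpha\in(0,1]$. On a compact subset of $\R^m$ the metric $|x-x'|^\alpha$ has entropy $O(\log(1/r))$.
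\end{proof}

\begin{rem}{\rm
In (b) the space ${\rm Lip}(Y)$ cannot be replaced by $C(Y)$. Take $X=[0,1]$, $Y=X\times\{-1,1\}$, $Kx=\{x\}\times\{-1,1\}$ and $f\equiv0$. Given a measure on a compact subset of $C(X)\times C(Y)$, apply the last part of the proof of Theorem \ref{joint} to its image in $C(X\times Y)$. The resulting translation coincides on $\Gr(K)$ with a function from $C(Y)$.
}\end{rem}

We finish by showing that the order of the entropy in Corollary \ref{cases}(a) is exact. Split $\N=\{1,2,\dots\}$ into the blocks $I_k:=\{2^{k-1},\dots,2^k-1\}$, of sizes $n_k:=2^{k-1}$, and put $J:=\prod_kI_k$. The subsets of $\N$ carry the product topology of $\{0,1\}^\N$. The first step of the next proof is the Margulis--Russo formula from percolation theory, see \cite{Ru}.

\begin{lemma}\label{russo}
Let $\Psi$ be a continuous real function on the subsets of $\N$ which is nonincreasing with respect to inclusion. Then there are $j\in J$ and $S_0\subset\N\setminus\{j_1,j_2,\dots\}$ such that the sets $S_k:=S_0\cup\{j_1,\dots,j_k\}$ satisfy
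$$
\sum_{k\ge1}2^k\big(\Psi(S_{k-1})-\Psi(S_k)\big)<\infty .
$$
\end{lemma}

\begin{proof}
Let the random set $A$ contain each integer independently with probability $\theta$. Put $D_i(A):=\Psi(A\setminus\{i\})-\Psi(A\cup\{i\})\ge0$. The expectation $\Ex\Psi(A)$ is nonincreasing in $\theta$, so we may fix $\theta\in(0,1)$ at which it has a finite derivative. Raising the probability by $\eps$ only for $i\le n$ lowers the expectation by $\eps\sum_{i\le n}\Ex D_i(A)+O(\eps^2)$. Raising it for all $i$ lowers the expectation at least as much. Hence $\sum_i\Ex D_i(A)<\infty$.

Choose $j_k\in I_k$ uniformly, independently of each other and of $A$, and put $S_0:=A\setminus\{j_1,j_2,\dots\}$. Let $A_k$ coincide with $A$ on $I_k$ and with $S_k$ outside $I_k$. Then $A_k$ is independent of $j_k$, and
$$
\Psi(S_{k-1})-\Psi(S_k)=D_{j_k}(A_k).
$$
The traces of $A_k$ on the blocks are independent. The law of $A_k\cap I_l$ has a density with respect to the law of $A\cap I_l$. Its value at $S\subset I_l$ is $|S|/(\theta n_l)$ for $l<k$, is $1$ for $l=k$, and is $(n_l-|S|)/((1-\theta)n_l)$ for $l>k$. Put
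$$
\Lambda(S):=\sum_l\Big|\frac{|S\cap I_l|}{n_l}-\theta\Big|,\qquad S\subset\N .
$$
On $\{\Lambda\le c\}$ every finite product of these densities is at most $c':=\exp(c/(\theta(1-\theta)))$. Therefore
$$
\Ex\big[\varphi(A_k){\bf 1}_{\{\Lambda(A_k)\le c\}}\big]\le c'\,\Ex\varphi(A)
$$
for all $\varphi\ge0$ depending on finitely many coordinates. By uniform approximation the same holds for all continuous $\varphi\ge0$.

Since $\Ex\Lambda(A)\le\sum_ln_l^{-1/2}<\infty$, we can fix $c$ such that the event $\{\Lambda(A)\le c-2\}$ has positive probability. On this event $\Lambda(A_k)\le c$ for all $k$, because $\sum_l1/n_l=2$. Thus
$$
\Ex\Big[{\bf 1}_{\{\Lambda(A)\le c-2\}}\sum_kn_kD_{j_k}(A_k)\Big]
\le\sum_k\sum_{i\in I_k}\Ex\big[D_i(A_k){\bf 1}_{\{\Lambda(A_k)\le c\}}\big]
\le c'\sum_i\Ex D_i(A).
$$
The right-hand side is finite, so the required series converges for some outcome.
\end{proof}

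\begin{theo}\label{sharp}
For every $\gamma>0$ there are compact metric spaces $X,Y$ and a continuous $f:X\times Y\to\R$ with $\limsup_{r\downarrow0}r\log n_{\rho_f}(r)\le\gamma$ such that, for the unconstrained problem, $N$ is not Haar null in $C(X)\times C(Y)$.
\end{theo}

\begin{proof}
Let $X:=\{0,1\}^\N$, $Y:=J\times\{-1,1\}$ and
$$
f(x,(j,\sigma)):=\sigma\,\omega_j(x),\qquad \omega_j(x):=\sum_{k\ge1}2^{-k}x_{j_k}.
$$
Points which agree on the first $k$ blocks are at $\rho_f$-distance at most $2^{-k}$. Hence $r\log n_{\rho_f}(r)\le2\log2$ for $r<1$. Multiplying $f$ by a positive constant multiplies both this bound (for small $r$) and the set $N$ by that constant. So it is enough to show that $N$ is not Haar null for this $f$.

Let $\nu$ be a probability measure concentrated on a compact set $C\subset C(X)\times C(Y)$. Let $(g,h)$ have law $\nu$, and let $z\in X$ be an independent sequence of fair coin tosses. The function
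$$
\Psi(S):=\Ex\max\{g(x):x|_S=z|_S\},\qquad S\subset\N,
$$
is continuous and nonincreasing. Take $j$ and $S_k$ from Lemma \ref{russo}, and write $\omega:=\omega_j$.

\smallskip
{\it Step 1.} For a finite or infinite binary word $\alpha$, let $G(\alpha)$ be the maximum of $g$ over all $x$ such that $x|_{S_0}=z|_{S_0}$ and $(x_{j_1},x_{j_2},\dots)$ begins with $\alpha$. For a nonempty finite word put $e(\alpha):=G(\alpha^-)-G(\alpha)\ge0$, where $\alpha^-$ is $\alpha$ without its last letter. Then
$$
\Ex\sum_{|\alpha|=k}e(\alpha)=2^k\big(\Psi(S_{k-1})-\Psi(S_k)\big),
$$
so $\sum_\alpha e(\alpha)<\infty$ almost surely. Fix $g$ and $z|_{S_0}$ with this property. By compactness, $G(\lambda)=G(\emptyset)-\sum_ke(\lambda_1\dots\lambda_k)$ for every infinite word $\lambda$.

Write $t(\lambda):=\sum_k2^{-k}\lambda_k$. The infinite words beginning with a finite word $\alpha$ are mapped by $t$ onto a closed dyadic interval. Let $m$ be the finite atomic measure obtained by placing, for every $\alpha$, the mass $e(\alpha)$ at each endpoint of this interval. If $\alpha$ is an initial part of exactly one of $\lambda,\lambda'$, then the closed segment between $t(\lambda)$ and $t(\lambda')$ contains one of these two endpoints. Hence $|G(\lambda)-G(\lambda')|$ does not exceed the $m$-measure of that segment.

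The measure $m$ is singular, so $m([t-r,t+r])=o(r)$ as $r\downarrow0$ for Lebesgue almost every $t$. Consequently, for almost every $\lambda$ there is $k$ such that
\begin{equation}\label{cone}
G(\lambda')-|t(\lambda')-t(\lambda)|\le G(\lambda)\quad\mbox{whenever }\lambda_l'=\lambda_l\mbox{ for all }l\le k .
\end{equation}

Now let $(g,h)$ and $z$ be random again and take $\lambda=(z_{j_1},z_{j_2},\dots)$, so that $t(\lambda)=\omega(z)$. For each $k$, condition (\ref{cone}) defines a closed set of pairs $(g,z)$, and for some $k$ this set has positive probability. By Fubini's theorem we can fix $z|_{S_k}$ so that the conditional probability is still positive. Let $P:=\{x:x|_{S_k}=z|_{S_k}\}$. Conditionally, $\omega(z)$ is uniformly distributed on an interval and independent of $(g,h)$.

Let $Q$ be the set of all $((g,h),t)\in C\times[0,1]$ for which $g-|\omega-t|$ attains its maximum over $P$ at a point where $\omega=t$. This set is compact, and (\ref{cone}) implies $((g,h),\omega(z))\in Q$. So $Q$ has positive measure for the product of $\nu$ and the Lebesgue measure.

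\smallskip
{\it Step 2.} Put $y_\pm:=(j,\pm1)$, and define $q_1\in C(Y)$ by
$$
q_1(i,\sigma):=\max_{x\in X,\ (g,h)\in C}\big|\sigma\omega_i(x)+h(i,\sigma)-\sigma\omega_j(x)-h(j,\sigma)\big| .
$$
For $\tau\in\R$ let $h_\tau(i,\sigma):=q_1(i,\sigma)-\sigma\tau$. If $(g,h)\in C$ and $x\in X$, then the minimum of $f(x,\cdot)+h+h_\tau$ over $Y$ is attained at $y_+$ or $y_-$. It equals
$$
\bar h-|\omega(x)-(\tau-\hat h)|,\quad\mbox{where}\quad \bar h:=\frac{h(y_+)+h(y_-)}2,\quad \hat h:=\frac{h(y_+)-h(y_-)}2 .
$$
Both replies are optimal when $\omega(x)=\tau-\hat h$.

Let $q_2\in C(X)$ be given by Lemma \ref{localize}(a) for $P$ and the compact family of functions $g-|\omega-t|$ with $(g,h)\in C$ and $t\in[0,1]$. If $((g,h),\tau-\hat h)\in Q$, then the problem perturbed by $(g-q_2,h+h_\tau)$ has two solutions of the form $(x,y_+)$ and $(x,y_-)$. The substitution $t=\tau-\hat h$ preserves the product measure. So, by Fubini's theorem, there is $\tau$ such that $N-(-q_2,h_\tau)$ contains a compact set of positive $\nu$-measure. Since $\nu$ was arbitrary, $N$ is not Haar null.
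\end{proof}

Theorem \ref{sharp} shows that the bound on the entropy cannot be weakened. It does not assert that this bound is necessary for each individual $f$. Together with Theorem \ref{joint}, it also shows that under the assumptions of Corollary \ref{noise} the set $N$ need not be Haar null in either of the two spaces of perturbations.

\end{document}
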